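\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{An Optimality Threshold for Zeroth-order Proximal Stochastic Gradient Methods in Weakly Convex Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of function evaluations needed to find an $\epsilon$-stationary point of the Moreau envelope of a stochastic composite problem on $\R^n$. The expectation is $\rho$-weakly convex, the Lipschitz moduli of the samples have second moment at most $L^2$, the initial gap is at most $\Delta$, and each oracle call evaluates a fresh sample at two points. Write $\kappa=L^2/\epsilon^2$ and $T=\rho\Delta/\epsilon^2$. Proximal stochastic gradient steps with symmetric differences need $\mathcal O(n\kappa T)$ calls. When $n$, $\kappa$ and $T$ exceed an absolute constant, we show that the optimality of this rate is governed by the ratio $u=\log T/(n\log(1+\kappa/n))$. If $u$ is below an absolute constant, every randomized algorithm needs $\Omega(n\kappa T)$ calls, even on smooth unconstrained instances. On the other hand, a method that extrapolates its own trajectory at many scales needs only $\mathcal O(n\kappa T\exp(-cu^{1/3}))$ calls. Hence, for fixed $\kappa$, the complexity is sublinear in $\rho\Delta$ in every dimension, without any increase in the factor $n$. The possible saving is limited: when $n\geq C\log T$, we prove the lower bound $\Omega(n\kappa T^{1-C/\kappa})$ with no further restriction on the gap. The same results hold for stochastic sub-gradient oracles without the factor $n$.
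\end{abstract}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ \phi(x)\coloneqq f(x)+r(x),\qquad f(x)\coloneqq\E_\xi[F(x,\xi)],
\end{equation}
in which $f$ is $\rho$-weakly convex and $r$ is a known proper closed convex function. The sample functions are Lipschitz continuous, with a random modulus whose second moment is at most $L^2$, and the initial gap is at most $\Delta$. An algorithm learns about $f$ only by choosing two points and observing the values of one fresh sample at both. It seeks a point at which the Moreau envelope of $\phi$ has gradient norm at most $\epsilon$. Apart from $n$, the problem has two dimensionless parameters,
\[
\kappa\coloneqq L^2/\epsilon^2,\qquad T\coloneqq\rho\Delta/\epsilon^2 .
\]

Pougkakiotis and Kalogerias \cite{PK} combined Gaussian smoothing \cite{NS} with the analysis of Davis and Drusvyatskiy \cite{DD}, and obtained an $\mathcal O(n^2\kappa T)$ bound for a smoothed surrogate of \eqref{P}. Symmetric differences remove one factor of $n$, by an argument of Shamir \cite{Sh}. The resulting rate $n\kappa T$ has a simple reading: one makes $T$ short descent steps, and each costs $n\kappa$ calls. We ask for which triples $(n,\kappa,T)$ this rate is optimal.

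It is customary to fix $\rho$, $L$ and $\Delta$, so that $T$ and $\kappa$ are comparable. The hyper-parameter tuning problem in \cite{PK} suggests a different regime, since it has very few variables and no weak convexity modulus is provided for it. If an objective is merely Lipschitz, the modulus guaranteed for its Gaussian smoothing is of order $L/\mu$, and the experiments in \cite{PK} use $\mu=5\cdot10^{-10}$. It is therefore natural to let $T$ be far larger than both $n$ and $\kappa$.

The lower bounds of \cite{CDHS,ACD} for smooth problems do not impose a separate Lipschitz budget, and so do not address this regime. The closest result is that of Xia and Yuan \cite{XY}, which follows a bound on Euclidean balls in \cite{Zh}. For $n\gtrsim\kappa\log\kappa$, they prove an $\Omega(n\kappa T)$ bound when $T\leq\kappa^p$, with constants depending on $p$. For arbitrary gaps their bound grows only logarithmically in $T$. They ask for the optimal dependence on the gap, and whether it becomes linear above some dimension. For exact sub-gradient oracles and nonsmooth objectives, Liu and Wu \cite{LW} and, concurrently, Li and Pan \cite{LP} prove an $\Omega(\kappa T)$ bound for gaps up to exponential in $\kappa$. The construction in \cite{LW} uses a dimension polynomial in $T$ and $\kappa$. In the other direction, Liu and Wu adapt the trapping methods of \cite{BM,HZ} and show that $\mathcal O_n(\kappa^{(n-1)/2}\log^nT)$ exact values suffice, a bound that is exponential in $n$. Finally, for exact oracles and unit problem constants, Ou and Paudice \cite{OP} show that gradient descent is optimal up to logarithms from dimension six on.

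In this paper we locate the boundary of the region in which the rate $n\kappa T$ is optimal, up to constant factors in $\log T$. Let $\mathsf N$ be the minimax number of calls, and put
\begin{equation}\label{u}
u\coloneqq\frac{\log T}{n\log(1+\kappa/n)} .
\end{equation}
There are absolute constants $c,C>0$ such that, whenever $n,\kappa,T\geq C$,
\begin{align}
\mathsf N&\leq C\,n\kappa T\exp(-cu^{1/3}),\label{i1}\\
\mathsf N&\geq c\,n\kappa T&&\text{if }u\leq c,\label{i2}\\
\mathsf N&\geq c\,n\kappa T^{1-C/\kappa}&&\text{if }n\geq C\log T\label{i3}
\end{align}
(see Theorems \ref{thm:upper} and \ref{thm:lower}). Thus the threshold is $\log T\asymp n\log\kappa$ when $n\leq\sqrt\kappa$, and $\log T\asymp\kappa$ when $n\geq\kappa$. Since $u\geq\kappa^{-1}\log T$, bound \eqref{i1} shows that no dimension makes linear dependence optimal for all gaps. Together with \eqref{i3}, it shows that in the range $n\geq C\log T$ the ratio $\mathsf N/(n\kappa T)$ tends to zero if and only if $\kappa^{-1}\log T\to\infty$. The first-order version of \eqref{i1} shows that the exponential range in \cite{LW,LP} cannot be enlarged, apart from the constant in the exponent (see Remark \ref{rem:first}).

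Our algorithm applies the pattern move of Hooke and Jeeves \cite{HJ} at every dyadic scale. It works because a Lipschitz curve in Euclidean space is nearly straight at most scales. This principle is familiar from quantitative rectifiability \cite{Jo} and from selective prediction \cite{Dr,QV}. The lower bounds use a valley along a hidden monotone path, as in \cite{Va,BM}. They also use rarely informative samples, as in \cite{ACD}, and charge $\Omega(n)$ scalar measurements for each hidden direction, as in \cite{Zh,XY}. The new part is a multiscale valley whose hidden velocities add in squares, so that it is as tortuous as the Lipschitz bound permits.

We count only oracle calls, and we have not optimized the constants, which are large. Our lower bounds concern the fresh-sample oracle of \cite{PK}; unlike those of \cite{XY}, they do not cover unlimited reuse of a sample.

\paragraph{Notation}
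Norms are Euclidean, $\B(x,R)$ is a closed ball, and $|I|$ is the length of an interval. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Auxiliary symbols introduced in Sections \ref{sec:alg} and \ref{sec:lower} are local to those sections.

\paragraph{Structure of the article}
Section \ref{sec:pre} fixes the model and collects two elementary lemmas. Section \ref{sec:alg} presents and analyzes the algorithm. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:con} concludes. Three proofs are deferred to the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Stochastic weakly convex problems}
We use the hypotheses of \cite{PK}, with their constants made explicit.
\begin{assumption}\label{ass}
The function $r$ is proper, closed and convex, a point $x_0\in\dom r$ with $\phi(x_0)-\inf\phi\leq\Delta$ is given, and:
\begin{itemize}
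\item[\textnormal{(\textbf{C1})}] $F$ is Borel, and $F(x,\cdot)$ is square integrable for every $x$;
\item[\textnormal{(\textbf{C2})}] $f+\frac\rho2\|\cdot\|^2$ is convex, where $\rho>0$;
\item[\textnormal{(\textbf{C3})}] $F(\cdot,\xi)$ is $L(\xi)$-Lipschitz on $\R^n$, with $\E[L(\xi)^2]\leq L^2$.
\end{itemize}
\end{assumption}
In a \emph{call}, the algorithm chooses $x,x'\in\R^n$, an independent sample $\xi$ is drawn, and $F(x,\xi)$ and $F(x',\xi)$ are returned. Their difference has variance at most $L^2\|x-x'\|^2$. Hence, for $p\leq1/2$, the median-of-means estimator finds $\phi(x)-\phi(x')$ to accuracy $e$, with probability $1-p$, using
\begin{equation}\label{mom}
C\big(1+L^2\|x-x'\|^2/e^2\big)\log(1/p)\quad\text{calls}.
\end{equation}

\subsection{Gaussian smoothing}
Let $U\sim\mathcal N(0,I_n)$ and $f_\mu(x)\coloneqq\E[f(x+\mu U)]$. This function is differentiable, $L$-Lipschitz and $\rho$-weakly convex, and $|f_\mu-f|\leq\mu L\sqrt n$. The vector
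\[
g(x,U,\xi)\coloneqq\frac{F(x+\mu U,\xi)-F(x-\mu U,\xi)}{2\mu}\,U
\]
has mean $\nabla f_\mu(x)$ (see \cite{NS} and \cite[Section 2.2]{PK}). The next bound is the Gaussian form of an estimate in \cite{Sh}.
\begin{lemma}\label{lem:mom}
Under Assumption \ref{ass}, $\E\|g(x,U,\xi)\|^2\leq7nL^2$.
\end{lemma}
\begin{proof}
For fixed $\xi$, the difference quotient is an odd, $L(\xi)$-Lipschitz function of $U$. By Gaussian concentration, its fourth moment is at most $16L(\xi)^4$. Now use $\E\|U\|^4\leq3n^2$ and the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The Moreau envelope and the complexity measure}
Let $\hat x$ minimize $\phi+\rho\|\cdot-x\|^2$. The minimum value is the Moreau envelope $\phi^{1/(2\rho)}(x)$, whose gradient is $2\rho(x-\hat x)$ (see \cite{DD}). We call $x$ \emph{$\epsilon$-stationary} if $2\rho\|x-\hat x\|\leq\epsilon$. We denote by $\mathsf N$ the least budget of calls with which some randomized algorithm returns such a point, with probability at least $2/3$, on every instance satisfying Assumption \ref{ass}.
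\begin{lemma}\label{lem:moreau}
\textnormal{(i)} If $x\in\dom r$ is not $\epsilon$-stationary and $R\leq\epsilon/(2\rho)$, then $\min_{\B(x,R)}\phi\leq\phi(x)-\epsilon R/4$.

\textnormal{(ii)} If $r=0$ and $\nabla f$ is $\rho$-Lipschitz, then $\|\nabla f(x)\|\leq3\epsilon/2$ at every $\epsilon$-stationary point.
\end{lemma}
\begin{proof}
Put $d=\|x-\hat x\|$. The function $\phi+\rho\|\cdot-x\|^2$ is $\rho$-strongly convex, so it decreases by at least $\rho d^2/2$ from $x$ to $\hat x$. In (i) we have $d>\epsilon/(2\rho)$, and by convexity the decrease over the first $R$ units of this segment is at least $R\rho d/2$. In (ii) we have $\nabla f(\hat x)=2\rho(x-\hat x)$, and hence $\|\nabla f(x)\|\leq3\rho d$.
\end{proof}

\section{A zeroth-order proximal method with pattern moves}\label{sec:alg}
Throughout this section Assumption \ref{ass} holds and $\kappa,T\geq1$. Set
\[
\beta=10^{-5},\quad R=\frac{\beta\epsilon}{\rho},\quad M=\Big\lceil\frac{n\kappa}{\beta^2}\Big\rceil,\quad K=\lceil\sqrt T\rceil,\quad D=KR,\quad h=\frac{\epsilon D}{200}.
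\]
A \emph{local step} from $x\in\dom r$ applies the method of \cite{PK}, with symmetric differences, inside a small ball. Starting from $y_0=x$, it computes
\begin{equation}\label{local}
y_{t+1}=\operatorname*{arg\,min}_{y\in\B(x,R)}\Big\{r(y)+\langle g(y_t,U_t,\xi_t),y\rangle+\frac1{2\alpha}\|y-y_t\|^2\Big\},
\end{equation}
with $\alpha=R/(4L\sqrt{nM})$ and $\mu=\beta\epsilon R/(L\sqrt n)$, and returns one of $y_1,\dots,y_M$ uniformly at random. A \emph{run} consists of $K$ consecutive local steps. It travels a distance of at most $D$.

Let $N=\lfloor c_0u^{1/3}\rfloor$, where $c_0$ is a small absolute constant. If $N=0$ put $H=1$. Otherwise put
\[
\delta=\frac1{2N},\quad\theta_0=\frac{\delta}{1600\sqrt\kappa},\quad\Lambda=\max\Big\{1,\frac{T^{1/(8n)}}3\Big\},\quad\theta=\Lambda\theta_0,\quad H=\Big\lceil\frac9{\theta^2}\Big\rceil .
\]
Let $e_0=1$ and $e_k=1-k\delta$ for $1\leq k\leq N$, so that $e_k\geq1/2$. A ball can be covered by at most $T^{1/8}$ balls of $\Lambda^{-1}$ times its radius: one suffices if $\Lambda=1$, and $(3\Lambda)^n$ suffice otherwise. Finally, let
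\[
Z=\big\lceil2(7/8)^N\Delta/h+2^{NH+1}\big\rceil .
\]

\renewcommand{\thealgorithm}{Z-ProxPM}
\begin{algorithm}[!ht]
\caption{Zeroth-Order Proximal Method with Pattern Moves}\label{alg}
\begin{algorithmic}
\State Starting from $x_0$, repeat $x\gets\textsc{Move}(x,NH)$. Interrupt once $2Z$ runs have been tested.
\State \Return the starting point of a uniformly chosen local step of a uniformly chosen rejected run (or $x_0$, if no run was rejected).
\Statex
\State $\textsc{Move}(x,0)$: Perform a run from $x$, with endpoint $x'$, and estimate $\phi(x)-\phi(x')$ to accuracy $h$. If the estimate is at least $2h$, return $x'$. Otherwise \emph{reject} the run and try again from $x$.
\Statex
\State $\textsc{Move}(x,j)$, $j\geq1$: Put $w=2^{j-1}$ and $k=\lceil j/H\rceil$.
\State\quad 1. Compute $x'=\textsc{Move}(x,j-1)$.
\State\quad 2. Cover $\B(2x'-x,\theta wD)$ by at most $T^{1/8}$ balls $Y$ of radius $\theta_0wD$.
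\State\quad 3. For each $Y$ meeting $\B(x',wD)\cap\dom r$, let $z_Y$ minimize $r$ on $Y\cap\B(x',wD)$,
\State\quad\phantom{3.} and estimate $\phi(x')-\phi(z_Y)$ to accuracy $\delta wh/8$.
\State\quad 4. If some estimate is at least $(e_k+\delta/8)wh$, return that $z_Y$ (a \emph{jump}).
\State\quad 5. Otherwise return $\textsc{Move}(x',j-1)$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We first analyze a local step. We then show that every group of $H$ recursion levels saves a fixed fraction of the work.

\begin{lemma}\label{lem:local}
The output $y$ of a local step from $x$ satisfies $\E[\phi(y)]-\min_{\B(x,R)}\phi\leq8\beta\epsilon R$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:local}.
\end{proof}

We call $x'$ a \emph{$(w,e)$-move} from $x$ if $\|x'-x\|\leq wD$ and $\phi(x')\leq\phi(x)-ewh$. An invocation of $\textsc{Move}(\cdot,j)$ has \emph{order} $j$ and \emph{weight} $2^j$. If all estimates are accurate, induction shows that it returns a $(2^j,e_{\lceil j/H\rceil})$-move.

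\begin{lemma}\label{lem:save}
Suppose that all estimates are accurate, and let $1\leq k\leq N$. A completed invocation of order $kH$ contains at most $\frac78\,2^H$ invocations of order $(k-1)H$.
\end{lemma}
\begin{proof}
Consider an invocation of order $j$ with $\lceil j/H\rceil=k$. Suppose that some $(w,e_k+\delta/2)$-move $x''$ from $x'$ lies in $\B(2x'-x,\theta wD)$. For a ball $Y$ containing $x''$, we have $r(z_Y)\leq r(x'')$ and
\[
f(z_Y)\leq f(x'')+2L\theta_0wD=f(x'')+\delta wh/4 .
\]
The estimate for $z_Y$ is then at least $(e_k+\delta/8)wh$, so the invocation jumps.

Now represent the given invocation by a complete binary tree of depth $H$, subdividing each jump into equal straight pieces. Every leaf is either an invocation of order $(k-1)H$ or a piece of a jump. For a node of weight $w$, let $v$ be its displacement divided by $wD$, and let $s$ be the fraction of its leaves that belong to jumps. Along a uniformly random path from the root, both $v$ and $s$ are martingales, and $\|v\|\leq1$.

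An internal node with $s\leq1/4$ is an actual invocation that did not jump. At most half of the leaves in its second half belong to jumps, and $e_{k-1}=e_k+\delta$. Its second half, of weight $w$ say, is therefore a $(w,e_k+\delta/2)$-move. By the first paragraph, the values of $v$ at the two children differ by more than $\theta$. The increment of $v$ at such a node thus has norm greater than $\theta/2$.

Suppose that $s\leq1/8$ at the root. By Doob's maximal inequality, with probability at least $1/2$ we have $s\leq1/4$ along the entire path. Orthogonality of martingale increments then gives $1\geq H\theta^2/8$, which contradicts the choice of $H$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold, with $n\geq1$ and $\kappa,T\geq1$. Algorithm \ref{alg} returns an $\epsilon$-stationary point with probability at least $2/3$, using at most $Cn\kappa T\exp(-cu^{1/3})$ calls.
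\end{theorem}
\begin{proof}
We first check that $2^{NH}\leq T^{1/4}$. We may assume $N\geq1$, and hence $u\geq4$ if $c_0$ is small. With $q=\kappa/n$,
\[
\frac{T^{1/(4n)}\log T}{\kappa}\geq u\,\frac{(1+q)\log(1+q)}q\geq u,\qquad\log T\geq u\log2 .
\]
Consequently $NH\leq N+CN^3\kappa T^{-1/(4n)}\leq Cc_0\log T$, and the claim follows for small $c_0$.

Next we count calls. Every invocation begins with a chain of first halves that ends at order zero, so there are at most $NH(2Z+1)$ attempts to jump. Since $Z\leq C\sqrt T$, there are at most $CT$ estimates in all. By \eqref{mom}, with $C\kappa(1+N)^2\log(2T)$ calls each, they are all accurate with probability at least $0.9$. Their total cost is at most $CZ\kappa T^{1/8}\log^4(2T)\leq CZ\kappa K$. The runs cost $2ZKM\leq CZn\kappa K$. Moreover,
\[
ZK\leq C\big((7/8)^NT+T^{3/4}\big)\leq C(7/8)^NT,
\]
because $(7/8)^N\geq2^{-NH}\geq T^{-1/4}$. This gives the stated budget.

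Suppose that all estimates are accurate, and let $w_k$ be the total weight of the completed invocations of order $kH$. The gap bound gives $w_N\leq2\Delta/h$. At most one invocation of each order is unfinished, so Lemma \ref{lem:save} gives $w_{k-1}\leq\frac78w_k+2^{kH}$. Hence $w_0\leq Z$, and at least $Z$ runs are rejected.

Call a run \emph{good} if the nonnegative errors $\phi(y)-\min_{\B(x,R)}\phi$ of its local steps sum to at most $h$. By Lemma \ref{lem:local} and Markov's inequality, each run fails to be good with probability at most $0.016$. Consider a good run in which $b$ local steps start at points that are not $\epsilon$-stationary. By Lemma \ref{lem:moreau}(i), it decreases $\phi$ by at least $b\epsilon R/4-h$. If it is rejected on an accurate estimate, this decrease is less than $3h$, so $b<0.08K$. The algorithm therefore fails with probability at most $0.1+0.016\cdot2Z/Z+0.08<1/3$.
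\end{proof}

\section{Lower bounds}\label{sec:lower}
We now construct smooth instances with $r=0$ and $x_0=0$. Write $x=(t,y)\in\R\times\R^m$, where $m=n-1$, and think of $t$ as time. The objective is a valley whose floor descends at unit rate for a time of order $S$, and whose slopes are at most of order $G$. After rescaling, $S\asymp T$ and $G^2\asymp\kappa$.

The cross-section of the valley is a staircase of nested wells. Each well has a random offset much larger than its radius, which hides it. A well of age $a$ has depth roughly $a$, so its radius must be at least $a/G$, and its offset must move at speed at least $1/G$. About $\log S$ independent offsets move at once, and their velocities add in squares. In high dimension, the total speed thus stays bounded as long as $\log S\lesssim G^2$.

Throughout, $m$, $S$ and $G$ exceed a sufficiently large absolute constant, and
\begin{equation}\label{par}
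\eta\coloneqq18/m\leq1/100,\qquad S^{7\eta}\leq G,\qquad\theta\coloneqq S^{5\eta}/G .
\end{equation}
We fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$.

\subsection{A tree of nested wells}
Let $\sigma=10^{-9}$, $Q=\sigma^{-4}$ and $\ell(d)=\sigma d^{1-2\eta}$. We build a tree of intervals with root $[0,S)$. Given an interval $[s,e)$, put $d=e-s$. While $d>Q$, declare $[s+d-\ell(d),s+d)$ a child, and replace $d$ by $d-\ell(d)$. The remaining initial piece is the \emph{head} of the interval. The children are treated in the same way.

Number the intervals $I_j=[s_j,e_j)$ so that $0=s_0<s_1<\cdots$. The heads $[s_j,s_{j+1})$ partition $[0,S)$, and their lengths lie in $[\ell(Q),Q]$. In particular, $\ell(|I_j|)\geq3$. The construction gives the following properties.
\begin{itemize}
\item[(T1)] If $I_k$ is a proper descendant of $I_j$, then $|I_k|\leq\sigma|I_j|$ and $|I_k|\leq2\ell(s_k-s_j)$.
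\item[(T2)] If $j<k$, then $s_k-s_j\geq\min\{|I_j|,|I_k|\}$.
\item[(T3)] If $e_j<S$, exactly one interval $I_{j^+}$ starts at $e_j$, and $|I_{j^+}|\geq|I_j|$.
\end{itemize}
Indeed, (T2) is clear for disjoint intervals and follows from (T1) for nested ones. In (T3), $I_{j^+}$ is the next sibling of $I_j$ or of one of its ancestors, and later siblings are longer.

From now on $t\leq S/2$. The \emph{age} of $j$ is $a_j=t-s_j$. We call $j$ \emph{relevant} if $0<a_j\leq8|I_j|$, and \emph{alive} if $1\leq a_j\leq|I_j|+2\ell(|I_j|)$. An alive index has $a_j\leq2|I_j|$. By (T2),
\begin{equation}\label{sparse}
\text{at most nine relevant indices have ages in any range }[a,2a],
\end{equation}
and at most one has age in $(0,1]$.

Define the radius function $R(a)=a^{3/4}+\theta a$, and write $R_j=R(a_j)$. Each index also has a smooth \emph{clock} $\alpha_j(t)$, which satisfies
\begin{equation}\label{clock}
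\alpha_j=a_j\ \text{ if }a_j\leq2,\qquad a_j/2\leq\alpha_j\leq3a_j/2\ \text{ if }a_j\geq0,\qquad0\leq\alpha_j'\leq4 .
\end{equation}
For \eqref{i2} we will simply take $\alpha_j=a_j$. The \emph{amplitude} $A_j$ vanishes for $t\leq s_j$, and afterwards
\[
A_j(t)=1000\,\alpha_j^\eta R(\alpha_j)\,\psi(\alpha_j)\,\psi(4-\alpha_j/|I_j|).
\]
It vanishes unless $j$ is relevant, and
\begin{equation}\label{amp}
A_j\leq2000\,a_j^\eta R_j,\qquad\quad A_j\geq250\,a_j^\eta R_j\quad\text{if }1\leq a_j\leq2|I_j| .
\end{equation}
Given $z_0=0$ and vectors $z_j\in\R^m$ of norm at most one, define the \emph{centres} and the \emph{core} by
\[
c_j(t)=\sum_{i\leq j}A_i(t)z_i,\qquad\gamma(t)=\sum_iA_i(t)z_i .
\]
Thus $\gamma=c_j$ on the head of $I_j$. For alive $j$, the $j$-th \emph{well} is
\[
W_j(t,y)=\psi\big(\|y-c_j\|/R_j-1\big).
\]
It equals zero on $\B(c_j,R_j)$ and one outside $\B(c_j,2R_j)$.

\begin{lemma}\label{lem:nest}
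If $j$ is alive, then $\sum_{k>j}A_k\leq R_j/4$. If $k>j$ is also alive, then $\B(c_k,2R_k)\subset\B(c_j,3R_j/4)$. Consequently $W_j\leq W_k$, and at any point at most one alive well is not locally constant.
\end{lemma}
\begin{proof}
Every relevant $k>j$ has $a_k\leq b\coloneqq16\ell(a_j)$. For descendants of $I_j$ this follows from (T1). Otherwise $s_k\geq e_j$, so $a_k\leq2\ell(|I_j|)\leq2\ell(a_j)$. Since $b\leq a_j$,
\[
R(b)\leq(b/a_j)^{3/4}R_j\leq8\sigma^{3/4}a_j^{-\eta}R_j .
\]
Summing \eqref{amp} over dyadic ranges of ages, using \eqref{sparse}, gives $\sum_{k>j}A_k\leq5\cdot10^4\,b^\eta R(b)\leq R_j/4$. Also $R_k\leq R(b)\leq R_j/4$, which gives the inclusion.
\end{proof}

\subsection{The hard objective}
Each well is multiplied by a depth. Depth is created at total rate two in the newest wells, and at the end of its life well $j$ hands its depth over to well $j^+$. Precisely, set
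\[
\beta_j(t)=2\psi(t-s_j-1)-2\psi(t-s_{j+1}-1),\qquad\omega_j(t)=\psi\Big(\frac{t-e_j}{\ell(|I_j|)}-1\Big),
\]
\[
M_j=2(s_{j+1}-s_j)+\sum_{i:\,i^+=j}M_i,\qquad D_j(t)=\int_0^t\beta_j+\sum_{i:\,i^+=j}M_i\omega_i(t)-M_j\omega_j(t).
\]

\begin{lemma}\label{lem:load}
The depth $D_j$ is nonnegative and vanishes unless $j$ is alive. For alive $j$,
\[
D_j\leq Ca_j^{1+5\eta},\qquad|D_j'|+M_j\omega_j'\leq Ca_j^{5\eta},\qquad|D_j''|\leq Ca_j^{-1/2}.
\]
If $\omega_j'(t)\neq0$, then $j$ and $j^+$ are consecutive among the indices alive at time $t$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:load}.
\end{proof}

We also need a small term that slopes towards the core. On the head of $I_j$, define the \emph{guide}
\[
V(t,y)=\psi\big(\|y-\gamma\|/R_*\big),\qquad R_*=4\big(1-\psi(a_j-2)\big)R_{j-1}+4\psi(a_j-2)R_j .
\]
Here $R_{-1}=6$, and the formula for $j=0$ is also used when $t<0$. The function $R_*$ is smooth and at least $4$. It is bounded by $C$, as are its first two derivatives. Put
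\begin{equation}\label{f}
\Phi(t,y)=-t+V+\sum_jD_jW_j,\qquad f(t,y)=\Phi(\tau(t),y)+t-\tau(t)+\nu\sqrt{1+\|y\|^2},
\end{equation}
where $\tau(0)=0$, $\tau'(t)=1-\psi(4t/S-1)$, and $\nu$ is a small absolute constant. We have $\tau(t)=t$ for $t\leq S/4$ and $\tau\leq S/2$ everywhere, so $f$ is defined on all of $\R^n$.

The noise conceals young wells in most samples. Let $\xi$ be uniform on $(0,1)$, and for $a\geq1$ let
\[
\zeta(a)=\frac{\psi(2-G^2\xi/a)}{\E[\psi(2-G^2\xi/a)]} .
\]
Define $F(\cdot,\xi)$ by \eqref{f}, with $\Phi$ replaced by $\Phi_\xi=-t+\zeta(1)V+\sum_j\zeta(a_j)D_jW_j$. Then $\E[F]=f$, and (\textbf{C1}) holds.

We call a choice of the vectors $z_j$ \emph{regular} if, for all $j$ and $t\leq S/2$,
\begin{equation}\label{reg}
\|c_j'\|\leq C_0,\qquad\|c_j''\|\leq C_0\big(1/\max\{1,a_j\}+1/G\big).
\end{equation}
The absolute constant $C_0$ is fixed in Section \ref{sec:choices}.

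\begin{lemma}\label{lem:geo}
There are absolute constants $\nu,C_1>0$ such that every regular choice has the following properties.
\begin{itemize}
\item[\textnormal{(i)}] $\|\nabla^2f\|\leq C_1$, $f(0)-\inf f\leq S$, and $\E[L(\xi)^2]\leq C_1G^2$.
\item[\textnormal{(ii)}] If $\|\nabla f(t,y)\|\leq\nu/2$, then $t>S/4$ and $\|y-\gamma(\tau(t))\|<R_*(\tau(t))$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\partial_t\Phi=-1+\Sigma+E$, where
\[
\Sigma=\sum_j\beta_jW_j+\sum_jM_j\omega_j'\,(W_{j^+}-W_j),\qquad E=\partial_tV+\sum_jD_j\,\partial_tW_j .
\]
By Lemmas \ref{lem:nest} and \ref{lem:load}, the differences $W_{j^+}-W_j$ that occur are nonnegative and sum to at most one. Hence
\begin{equation}\label{Sigma}
\textstyle\sum_j\beta_jW_j\leq\Sigma\leq CS^{5\eta}.
\end{equation}
Centres and radii have bounded speed, so $|\partial_tV|\leq C\|\nabla_yV\|$ and $|\partial_tW_j|\leq C\|\nabla_yW_j\|$. At most one $\nabla_yW_j$ is nonzero at a given point. There $\|y-c_j\|\geq R_j\geq4\|\gamma-c_j\|$, and so $\langle\nabla_yW_j,\nabla_yV\rangle\geq0$. It follows that
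\begin{equation}\label{E}
|E|\leq C\|\nabla_y\Phi\|,\qquad\|\nabla_yV\|\leq\|\nabla_y\Phi\| .
\end{equation}

(i) Lemma \ref{lem:load} and \eqref{par} give $D_j/R_j\leq C\min\{a_j^{1/3},G\}$. With \eqref{Sigma} and \eqref{E}, this gives $\|\nabla\Phi\|\leq C\min\{S^{1/3},G\}$. The guide has bounded Hessian, and $\sum_j|D_j''|\leq C$ by \eqref{sparse}. The remaining terms of $\nabla^2\Phi$ come from a single well, and have norm at most
\[
C\Big(\frac{|D_j'|}{R_j}+\frac{D_j}{R_j^2}+\frac{D_j}{R_j}\Big(\frac1{a_j}+\frac1G\Big)\Big)\leq C .
\]
Since $|\tau''|\leq C/S$, we obtain $\|\nabla^2f\|\leq C$. The gap bound follows from $f(0)=\nu$ and $f\geq\nu-S/2$.

We have $\zeta(a)=1$ for $a\geq G^2$. For smaller $a$,
\[
\zeta(a)+a|\zeta'(a)|\leq CG^2a^{-1}\,\mathbf 1\{\xi\leq2a/G^2\}.
\]
Also $\|\nabla(D_jW_j)\|+D_j/a_j\leq Ca_j^{1/3}$. Summing over dyadic ranges of ages gives
\[
\|\nabla(\Phi_\xi-\Phi)\|\leq CG^{2/3}+CG^2\max\{1,G^2\xi\}^{-2/3}
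\]
uniformly in $(t,y)$. The right-hand side has second moment at most $CG^2$, which proves (i).

(ii) Suppose that $\|\nabla f(t,y)\|\leq\nu/2$, and evaluate all terms of $\Phi$ at time $\tau(t)$. Then $\|\nabla_y\Phi\|\leq2\nu$, so $|E|\leq1/8$ if $\nu$ is small. Note that
\[
\partial_tf=\tau'\cdot(-1+\Sigma+E)+1-\tau' .
\]
If $t\leq2$, all centres are zero and $\Phi$ is nondecreasing in $\|y\|$. The last term in \eqref{f} then forces $\|y\|<1$. Thus $\Sigma=0$ and $\partial_tf\leq-7/8$, a contradiction.

Hence $t>2$ and $\sum_j\beta_j=2$. Every $j$ with $\beta_j\neq0$ has $R_j\leq R_*/4$. If $\|y-\gamma\|\geq3R_*/4$, these wells all equal one, so $\Sigma\geq2$ and $\partial_tf\geq7/8$. Therefore $\|y-\gamma\|<3R_*/4$.

Finally, suppose that $t\leq S/4$. If $\|y-\gamma\|\leq1/2$, all alive wells vanish, and again $\partial_tf\leq-7/8$. Otherwise $\|y-\gamma\|/R_*\in[c,3/4]$, so $\|\nabla_yV\|\geq c$. For small $\nu$, this contradicts \eqref{E}.
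\end{proof}

\subsection{The cost of following the valley}
Let $\mathcal J$ be a set of positive indices. We choose $z_j$ independently and uniformly on the unit sphere for $j\in\mathcal J$, and set $z_j=0$ otherwise. List the random vectors in order as $Z_1,Z_2,\dots$, and put
\[
\rk(j)=|\mathcal J\cap[1,j]|,\qquad P=|\{j\in\mathcal J:s_j\leq S/4\}| .
\]
The centre $c_j$ depends only on $Z_1,\dots,Z_{\rk(j)}$. We require the following hiding property.
\begin{itemize}
\item[(H)] If $j$ is alive at time $t$ and $1\leq i\leq\rk(j)$, then one of $Z_i,\dots,Z_{\rk(j)}$ enters $c_j(t)$ with a coefficient of at least $80R_j\max\{a_j,\rk(j)-i+1\}^{\eta/2}$.
\end{itemize}

\begin{lemma}\label{lem:info}
Suppose that \textnormal{(H)} holds and $P\geq2$. An algorithm making at most $cmG^2P$ calls returns a point satisfying the conclusion of Lemma \ref{lem:geo}\textnormal{(ii)} with probability at most $1/5$.
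\end{lemma}
\begin{proof}
We may fix the internal randomness of the algorithm. All query times are replaced by their images under $\tau$.

\emph{Hosts.} The host of the well $W_j$ is $j$. On the head of $I_j$, the host of the guide is $j-1$ if $a_j\leq3$, and $j$ otherwise. For $t\leq3$ the guide is deterministic and can be ignored. By Lemma \ref{lem:nest}, a well or guide with host $j$ equals one outside $\B(c_j,5R_j)$. Its centre is $c_j$, except that the centre of the guide may also involve $Z_{\rk(j)+1}$. A term is \emph{visible} if its multiplier $\zeta$ is nonzero. Both query points are chosen before $\xi$ is drawn. Hence well $j$ is visible with probability at most $2a_j/G^2$, and the guide with probability at most $2/G^2$.

\emph{A more informative oracle.} We maintain a counter $i$, initially $1$, and a subspace $\mathcal E$, initially $\{0\}$. The vectors $Z_1,\dots,Z_{i-1}$ and the projection $\Pi_{\mathcal E}Z_i$ have been disclosed. To \emph{advance} is to disclose $Z_i$, increase $i$ by one, and reset $\mathcal E$. (If necessary, we extend the list by independent vectors that do not enter $F$.) At each call we disclose $\xi$, and treat the visible terms at the two points one at a time. For a term with host $j$ at $(t,y)$, we proceed as follows.
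\begin{enumerate}
\item If $\rk(j)\geq i$, we make a \emph{probe}: we disclose whether $\|y-c_j\|\leq5R_j$. If so (a \emph{hit}), we advance until $i=\rk(j)+2$. If not (a \emph{miss}), the term equals one.
\item If $\rk(j)<i$, the term is known, unless it is the guide and its centre is $c_j+AZ_i$ with $A\neq0$. In that case we make a \emph{measurement}: we adjoin $y-c_j$ to $\mathcal E$ and disclose the new projection. This determines $\|y-c_j-AZ_i\|$. If now $\dim\mathcal E\geq m/2$ or $\|\Pi_{\mathcal E}Z_i\|^2>3/4$, we advance.
\item A past miss is \emph{outstanding} if its host $j$ has $l\coloneqq\rk(j)-i+1\geq1$. We give it the mass $p(a,l)=2^{-m}\max\{a,l\}^{-3}$, where $a$ is the age of the host at the queried time. We advance for as long as the total outstanding mass exceeds $1/2$.
\end{enumerate}
The disclosed information determines the true answers.

\emph{The conditional law.} Let $\mathbb Q$ be the prior law conditioned on $Z_1,\dots,Z_{i-1}$ and $\Pi_{\mathcal E}Z_i$. Under $\mathbb Q$ the undisclosed vectors are independent. Each is uniform on a sphere of radius at least $1/2$, in an affine space of dimension $m'>m/2$. A ball of radius $b$ contains a fraction at most $(2b)^{m'-1}$ of such a sphere, since surface area is monotone under inclusion of convex bodies. By (H), every hit event with parameters $(a,l)$ therefore has $\mathbb Q$-probability at most
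\[
\big(8\max\{a,l\}^{\eta/2}\big)^{-m/3}=p(a,l).
\]
The outcomes of all past probes, other than the outstanding misses, are functions of the disclosed vectors. Hence the law of the vectors given the transcript is $\mathbb Q$ conditioned on the outstanding misses. By rule 3, its density with respect to $\mathbb Q$ is at most two.

\emph{Counting advances.} A probe with parameters $(a,l)$ causes at most $2(l+1)p(a,l)\leq4\cdot2^{-m}a^{-2}$ advances under rule 1, in conditional expectation. The counter leaves each value at most once. The total number of advances under rule 3 is therefore at most the sum, over all probes, of $2\sum_{l\geq1}p(a,l)\leq6\cdot2^{-m}a^{-2}$. By \eqref{sparse} and the visibility bounds, rules 1 and 3 contribute at most $C2^{-m}/G^2$ expected advances per call.

A measurement increases $\dim\mathcal E$ by at most one, and increases $\|\Pi_{\mathcal E}Z_i\|^2$ by at most $4/m$ in conditional expectation. The expected number of advances under rule 2 is thus at most $2/m+16/(3m)$ times the expected number of measurements. There are at most $4/G^2$ expected measurements per call.

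Altogether, each call contributes at most $C/(mG^2)$ expected advances. For small $c$, Markov's inequality shows that the final counter is at most $P-1$ with probability at least $0.9$. A point satisfying the conclusion of Lemma \ref{lem:geo}(ii) would be a hit for a host of rank at least $P-1$. If $i\leq P-1$, this has conditional probability at most $2^{1-m}\leq0.1$.
\end{proof}

\subsection{Two choices of the random vectors}\label{sec:choices}
It remains to verify regularity and (H). Split $A_j'$ according to the two terms of $R$. By differentiation,
\[
A_j'=b_j+b_j^*,\qquad|b_j|\leq C\max\{1,a_j\}^{-1/5},\qquad|b_j^*|\leq CS^{6\eta}/G,
\]
and $|A_j''|\leq C/\max\{1,a_j\}+C|\alpha_j''|$. Call $j\in\mathcal J$ \emph{moving} if it is relevant and $\alpha_j'\neq0$. Only moving indices contribute to the derivatives of the centres, since $\alpha_j'\geq0$ forces $\alpha_j''=0$ wherever $\alpha_j'=0$.

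\begin{lemma}\label{lem:reg}
Suppose that at every time there are at most $CG^2S^{-14\eta}$ moving indices, and that the sum of $|\alpha_j''|$ over them is at most $C/G$. Then the vectors are regular with probability at least $0.9$, for a suitable absolute constant $C_0$.
\end{lemma}
\begin{proof}
The bound on $c_j''$ follows from \eqref{sparse}, since all $i\leq j$ have $a_i\geq a_j$. Likewise $\sum_i|b_i|\leq C$. The remaining coefficients satisfy $\lambda^2\coloneqq\sum_{i\in\mathcal J}(b_i^*)^2\leq CS^{-2\eta}$. For a unit vector $e$ and $i\in\mathcal J$, we have $\E\exp(s\langle e,z_i\rangle)\leq\exp(s^2/(2m))$. A $1/2$-net of the sphere then gives
\[
\mathbb P\Big(\Big\|\sum_{i\leq j}b_i^*z_i\Big\|>2\lambda v\Big)\leq5^me^{-mv^2/2}.
\]
This is at most $S^{-3}$ for $v=C(1+\sqrt{\log S/m})\leq CS^\eta$. Take a union bound over all $j$ and all integer times in $[0,S/2]$. The bound on $c_j''$ covers the intermediate times.
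\end{proof}

\begin{lemma}\label{lem:a}
Suppose that $S^{14\eta}\log S\leq G^2$. Let $\mathcal J$ contain all positive indices, and let $\alpha_j=a_j$. Then \textnormal{(H)} and the hypotheses of Lemma \ref{lem:reg} hold, and $P\geq cS$.
\end{lemma}
\begin{proof}
At most $C\log S$ indices are relevant at any time, $\alpha_j''=0$, and $P\geq S/(4Q)-1$. To prove (H), let $j$ be alive, let $1\leq i\leq j$, and put $d=s_j-s_{i-1}\geq j-i+1$. If $d\leq\max\{a_j^2,4Q\}$, the coefficient $A_j$ suffices by \eqref{amp}, because $(4Q)^{\eta/2}\leq2$ for large $m$.

Otherwise put $t'=s_j-\sqrt d$, and take the smallest interval of the tree containing both $s_{i-1}$ and $t'$. Since $t'-s_{i-1}\geq d/2>Q$, the point $t'$ lies in one of its children $I_k$. By minimality $i\leq k\leq j$, and by construction $|I_k|\geq\ell(d/2)\geq2\sqrt d$. Hence
\[
a_j<\sqrt d\leq a_k\leq|I_k|+2\sqrt d\leq2|I_k| ,
\]
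and \eqref{amp} gives $A_k\geq250\,d^{\eta/2}R_j$.
\end{proof}

When $\log S$ is much larger than $G^2$, the offsets cannot all move at once. We then stop the clocks of the old offsets periodically, and make the young offsets random only during these pauses.

\begin{lemma}\label{lem:b}
Suppose that $S^\eta\leq2$. There are clocks and a set $\mathcal J$ such that \textnormal{(H)} and the hypotheses of Lemma \ref{lem:reg} hold, and $P\geq cS^{1-2/G^2}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:b}.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following hold whenever $n,\kappa,T\geq C$.
\begin{itemize}
\item[\textnormal{(a)}] If $\log T\leq c\,n\log(1+\kappa/n)$, then $\mathsf N\geq c\,n\kappa T$.
\item[\textnormal{(b)}] If $n\geq C\log T$, then $\mathsf N\geq c\,n\kappa T^{1-C/\kappa}$.
\end{itemize}
Both bounds hold already on instances with $r=0$ and $\rho$-Lipschitz $\nabla f$.
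\end{theorem}
\begin{proof}
Let $c_1=\nu^2/(16C_1)$, $S=c_1T$ and $G^2=c_1\kappa$. In case (a), with $q=\kappa/n$ and $u$ small enough,
\[
S^{14\eta}\log S\leq(1+q)^{504u}\,un\log(1+q)\leq u\kappa\leq G^2,
\]
where we used $\sqrt{1+q}\,\log(1+q)\leq q$. In case (b) we have $S^\eta\leq2$. Thus \eqref{par} holds in both cases, and Lemma \ref{lem:a} or Lemma \ref{lem:b} applies.

Put $\bar\epsilon=4\epsilon/\nu$ and $\lambda=C_1\bar\epsilon/\rho$, and use the sample functions $x\mapsto\bar\epsilon\lambda F(x/\lambda,\xi)$. For regular vectors, Lemma \ref{lem:geo}(i) shows that they satisfy Assumption \ref{ass} and that their mean has a $\rho$-Lipschitz gradient. By Lemma \ref{lem:moreau}(ii), an $\epsilon$-stationary point corresponds to a point with $\|\nabla f\|\leq3\nu/8$ before rescaling, to which Lemma \ref{lem:geo}(ii) applies.

An algorithm that succeeds with probability $2/3$ on every admissible instance therefore finds such a point with probability at least $0.9\cdot2/3>1/5$. By Lemma \ref{lem:info}, it needs more than $cmG^2P$ calls. The two bounds on $P$ complete the proof.
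\end{proof}

\begin{remark}\label{rem:first}
Suppose that each call also returns, at each query point, an unbiased estimate of a sub-gradient of $f$ with second moment at most $L^2$. Theorems \ref{thm:upper} and \ref{thm:lower} then hold with the prefactor $n\kappa$ replaced by $\kappa$. For the upper bound, use this estimate in \eqref{local}, and replace $n$ by $1$ in $M$ and $\alpha$. The cost of the value estimates had no factor $n$. For the lower bounds, return $\nabla F$, and disclose $Z_i$ in full at every measurement, which gives $C/G^2$ expected advances per call. In particular, $C\kappa T\exp(-c(\kappa^{-1}\log T)^{1/3})$ exact value and sub-gradient queries suffice in every dimension.
\end{remark}

\section{Conclusions}\label{sec:con}
For two-point evaluations of fresh samples, and for $n$, $\kappa$ and $T$ above an absolute constant, the rate $n\kappa T$ is minimax optimal until $\log T$ reaches the order of $n\log(1+\kappa/n)$. Beyond this order, pattern moves improve it by an unbounded factor. Both sides of the threshold reflect one geometric fact: a path of bounded speed has only a bounded amount of squared turning to distribute among its scales.

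We have not determined the size of the saving beyond the threshold. For $n\geq C\log T$ and $v=\kappa^{-1}\log T$, our results place $\mathsf N/(n\kappa T)$ between $ce^{-Cv}$ and $Ce^{-cv^{1/3}}$. Closing this gap, and extending the lower bounds to unlimited sample reuse, remain open.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:local}}\label{app:local}
\begin{proof}
Let $y^*$ minimize $\phi$ on $\B(x,R)$. Write $g_t=g(y_t,U_t,\xi_t)$, $d_t=\|y_t-y^*\|^2$ and $s_t=\|y_{t+1}-y_t\|$. Strong convexity of the subproblem \eqref{local} gives
\[
\langle g_t,y_t-y^*\rangle+r(y_{t+1})-r(y^*)\leq\frac{d_t-d_{t+1}-s_t^2}{2\alpha}+\|g_t\|s_t .
\]
Lipschitz continuity and weak convexity give
\[
f_\mu(y_{t+1})-f_\mu(y^*)\leq Ls_t+\langle\nabla f_\mu(y_t),y_t-y^*\rangle+2\rho R^2 .
\]
Add these inequalities, maximize over $s_t$, and take expectations. By Lemma \ref{lem:mom}, $\frac12\E(L+\|g_t\|)^2\leq8nL^2$. Averaging over $t$ and passing from $f_\mu$ to $f$, we obtain
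\[
\E[\phi(y)]-\phi(y^*)\leq\frac{R^2}{2\alpha M}+8\alpha nL^2+2\rho R^2+2\mu L\sqrt n .
\]
Each of the four terms is at most $2\beta\epsilon R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:load}}\label{app:load}
\begin{proof}
Write $\ell_i=\ell(|I_i|)\geq3$. Depth is created in well $j$ during $[s_j+1,s_{j+1}+2]$. It arrives from a well $i$ with $i^+=j$ during $[s_j+\ell_i,s_j+2\ell_i]$, which lies in $I_j$ by (T3). The total is $M_j$, and it leaves during the later window $[e_j+\ell_j,e_j+2\ell_j]$. This proves the first assertion.

The indices strictly between $j$ and $j^+$ are the proper descendants of $j$. By (T1), they all cease to be alive before time $e_j+\ell_j$. This proves the last assertion. It also shows that the arrival windows of a given well are disjoint.

Unrolling its definition, $M_i$ is twice the total length of the heads of those indices whose chain of successors reaches $i$, including $i$ itself. For $i\geq1$, these heads lie between the left endpoint of the parent of $I_i$ and $e_i$. Hence
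\[
M_i\leq2\ell^{-1}(|I_i|)=2\ell^{-1}(\ell^{-1}(\ell_i))\leq C\ell_i^{1+5\eta},
\]
using $(1-2\eta)^{-2}\leq1+5\eta$. It follows that $M_i\omega_i'\leq C\ell_i^{5\eta}$ and $M_i|\omega_i''|\leq C\ell_i^{5\eta-1}$.

At age $a_j$, only wells with $\ell_i\leq a_j$ have begun handing over to $j$. Their intervals are nested, so the numbers $\ell_i$ decrease geometrically, and $D_j\leq2Q+Ca_j^{1+5\eta}$. An arrival in progress has $\ell_i\in[a_j/2,a_j]$. A departure in progress has $ca_j^{1-2\eta}\leq\ell_j\leq a_j$. Creation occurs only at ages at most $Q+2$. The bounds on the derivatives follow.
\end{proof}

\subsection{Proof of Lemma \ref{lem:b}}\label{app:b}
\begin{proof}
\emph{The clocks.} Let $B=8\lceil e^{G^2}\rceil$. Fix a smooth $1$-periodic function $g$ of mean one, with $0\leq g\leq4$ and $g=0$ on $[0,1/2]$. Put $g_0=\psi_0=1$, and for $h\geq1$ put $g_h(t)=g(t/B^h)$ and $\psi_h(a)=\psi(a/B^{h+1}-1)$. The functions $\chi_h=\psi_h-\psi_{h+1}$ form a partition of unity. Each $\chi_h$ vanishes for $a\geq2B^{h+2}$, and if $h\geq1$ also for $a\leq B^{h+1}$. Define
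\[
\alpha_j(t)=\int_{s_j}^t\sum_{h\geq0}\chi_h(s-s_j)\,g_h(s)\,ds .
\]
Integration by parts bounds the integral of $\chi_h\cdot(g_h-1)$ by $CB^h$. Hence $|\alpha_j-a_j|\leq Ca_j/B$, and \eqref{clock} holds. Moreover, $|\alpha_j''|\leq C/B$.

\emph{The random indices.} Call an interval $I=[s,e)$ \emph{calm} if $g_h$ vanishes on $[s,s+2|I|]$ for every $h\geq1$ with $|I|\leq B^{h-1}$. The root is calm. Let $\mathcal J$ consist of the positive indices all of whose proper ancestors are calm.

\emph{Property \textnormal{(H)}.} Let $j\geq1$ be alive. If $j\in\mathcal J$, put $k=j$. Otherwise let $k$ be the ancestor of $j$ closest to the root that is not calm. In both cases $k$ is the last element of $\mathcal J\cap[1,j]$, it is alive, and $R_k\geq R_j$. By \eqref{amp}, $A_k\geq250R_j\geq80R_jS^{\eta/2}$, which proves (H).

\emph{The moving indices.} Fix $t\geq0$, and let $h$ be the largest index with $g_h(t)\neq0$. Every moving $j$ has $a_j\leq2B^{h+2}$. By \eqref{sparse}, at most $C\log B$ of them have $a_j\leq1$ or $a_j\geq B^{h-2}$. Consider the others, which exist only if $h\geq3$. By (T2), at most one of them has $|I_j|\geq B^{h-2}$.

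Let $j$ be one of the rest, with parent $p$. Then $I_p$ is calm and $t\in[s_p,s_p+2|I_p|]$, so $|I_p|>B^{h-1}$. With $d=e_j-s_p$, we have $\sigma d/4\leq|I_j|\leq\sigma d$, because $S^\eta\leq2$. Since $j$ is relevant, $d/2\leq a_p\leq2d$. Hence $a_p\leq8B^{h-2}/\sigma<B^{h-1}$, and by (T2) there is only one such parent. The corresponding children are disjoint, have lengths at least $\sigma a_p/8$, and start within $16\sigma a_p$ before $t$. There are therefore at most $C$ of them.

In total, at most $C\log B\leq CG^2$ indices are moving, and the sum of their $|\alpha_j''|$ is at most $CG^2/B\leq C/G$. As $S^\eta\leq2$, the hypotheses of Lemma \ref{lem:reg} hold.

\emph{The number of random indices.} Put $h_*=\lfloor\log_B(S/4)\rfloor$ and $S'=\min\{S,B^{h_*+1}\}/4$, so that $S'\geq\max\{S/16,B^{h_*}\}$. Let $X$ be the set of $t\in[0,S')$ for which the fractional part of $t/B^h$ lies in $[1/8,3/8)$ for all $1\leq h\leq h_*$. These conditions restrict distinct digits in base $B$, so $X$ has measure at least $4^{-h_*}S'/2\geq S^{1-2/G^2}/32$.

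Every interval containing a point $t\in X$ is calm. Indeed, if $|I|\leq B^{h-1}$, then $[s,s+2|I|]$ lies within $2B^{h-1}$ of $t$. The function $g_h$ vanishes there, by the digit condition if $h\leq h_*$, and because $0\leq s\leq t\leq B^h/4$ if $h>h_*$. Thus every head that meets $X$, other than that of the root, has its index in $\mathcal J$. Heads have length at most $Q$, and therefore $P\geq S^{1-2/G^2}/(32Q)-1$.
\end{proof}

\end{document}
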